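# Quasi-Bayesian Inference with Control Functions under Tenuous Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures how flat the multinomial probit likelihood is when the regressors and the control function enter through one index, as in the empirical study of Liu and Yu (2024). With $J+1$ alternatives and regressors of dispersion $r$, the smallest eigenvalue of the second-stage information matrix has exact order $r^{2K}$ at almost every parameter value, where $K=\lceil J/2\rceil$. The same order governs the coefficient on the endogenous regressor. This yields a sharp threshold for inference when $r=n^{-a}$. If $a<1/(2K)$ and the prior is localized, both the credible interval and the bootstrap interval based on the quasi-posterior mean are valid. If $1/(2K)<a<1/2$, apart from finitely many boundary values, the bootstrap interval has limiting coverage zero, while the credible interval keeps its nominal coverage on average over the prior. We also treat alternative-specific coefficients, and show that at fixed dispersion the covariance matrix requires a sample exponential in $J$.

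*Key words:* multinomial probit, control function, weak identification, quasi-posterior, bootstrap

## 1. Introduction

Choice models fitted to a single cross-section often obtain their regressors by interacting an attribute of the alternatives with characteristics of the chooser. The study of incorporation decisions in Liu and Yu (2024) is an example. In its first specification every regressor, including the control function, is a legal index of the state multiplied by a constant or a characteristic of the firm.

Liu and Yu estimate this version of the Petrin and Train (2010) model by inserting first-stage residuals into a multinomial probit (MNP) likelihood and sampling from the resulting quasi-posterior. They prove that its credible sets generally have the wrong coverage, and that bootstrapping its mean repairs the problem. Their theory assumes a nonsingular information matrix. Their Remark 3.1 recalls the simulations of Keane (1992), in which MNP likelihoods are nearly flat even when the model is formally identified.

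In this design the mean utility vectors of all individuals lie on one line. The data therefore trace an arc in the simplex of choice probabilities, and roughly $J^2/2$ covariance parameters must be read from its shape. We ask two questions. How flat, exactly, is the resulting likelihood? What does the flatness do to the bootstrap?

Each derivative of the arc supplies at most $J$ numbers, so about $J/2$ derivatives are needed. Our main theorem shows that this count is attained exactly, for every $J$. It determines the order of every eigenvalue of the information matrix. The difficulty is that the derivatives are combinations of normal integrals with no closed form. We show that these integrals are algebraically independent, which reduces the rank calculation to packing spanning trees in a multigraph on the alternatives.

The answer to the second question reverses the ranking of the two procedures. When the last required derivative is lost in sampling noise, the quasi-posterior spreads over a manifold. Every bootstrap sample produces the same limiting distribution on that manifold, so the bootstrap interval shrinks to a wrong point. This happens although the regressors are highly significant and the first stage is strong. With many alternatives it happens even when the dispersion vanishes only slightly faster than $n^{-1/J}$.

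### 1.1 Related Literature

Heckman and Sedlacek (1985) discuss formal identification of the trinomial probit without exclusion restrictions, and Bunch (1991) treats normalizations. Our subject is the strength of identification. The closest work is Keane (1992), whose evidence is numerical, and we know of no earlier determination of the order of the degeneracy. Cherapanamjeri et al. (2025) obtain efficient estimators of a probit covariance when menus vary, which they do not here.

Andrews and Cheng (2012), Cheng (2015), and Han and McCloskey (2019) develop inference under drifting and mixed identification strength. Andrews and Mikusheva (2022) study quasi-Bayes rules under weak identification. The convergence of a posterior to a conditional prior is familiar from unidentified models (Poirier, 1998; Moon and Schorfheide, 2012). We use that mechanism, and determine when it operates in the MNP model and on which manifold.

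Several tools are borrowed. Eigenvalues graded by Taylor order also occur for flat kernel matrices (Barthelmé and Usevich, 2021). The independence argument for iterated integrals follows Deneufchâtel et al. (2011). Computing generic ranks from forest decompositions is standard in rigidity theory (Whiteley, 1988). The use of Borsuk's theorem comes from nonlinear approximation (DeVore, Howard, and Micchelli, 1989).

### 1.2 Organization

Section 2 gives the assumptions, the order of the information, and the threshold for the bootstrap. Section 3 returns to the incorporation study and presents two extensions. Section 4 concludes. Appendix A proves the main results, and Appendix B proves the technical lemmas.

### 1.3 Notations

An *edge* is a pair $e=\{j,k\}$ of alternatives, also written $jk$. For $j>k$, let $\iota_e\in\mathbb R^J$ be the $j$th unit vector minus the $k$th, the zeroth unit vector being $0$. Put $x_e=\iota_e^\top x$ and $\sigma_e^2=\iota_e^\top\Sigma\iota_e$. The $\sigma_e^2$ are linear coordinates for $\Sigma$, and the vectors $\iota_e$ of a forest are linearly independent.

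A dot denotes a directional derivative in the parameter, and a superscript $\circ$ denotes the true value. We write $A\asymp B$ if $A/B$ is bounded away from zero and infinity. The symbols $o_P$ and $O_P$ refer to the joint law of the data and the bootstrap weights.

## 2. Main Theoretical Results

### 2.1 Assumptions and Discussions

We observe i.i.d. copies of $(C_i,X_i,Z_i)$. The first stage is $X_i=\zeta_0(Z_i)+v_i$. The vector $W_i\in\mathbb R^d$ has first entry $X_i$, last entry $v_i$, and exogenous regressors taken from $Z_i$ in between. The choice $C_i\in\{0,\dots,J\}$, with $J\ge2$, maximizes

$$U_{i0}=0,\qquad U_{ij}=\mu_j+r\,\beta_j\,W_i^\top\omega+\epsilon_{ij},\quad j=1,\dots,J. \tag{2.1}$$

Here $\epsilon_i\sim\mathbb N(0,\Sigma)$ is independent of $(X_i,Z_i)$. We take $\Sigma$ positive definite and $\beta\ne0$, and normalize $\Sigma_{11}=\omega_1=1$. The regressors are $rW_i$, so the known number $r$ measures their dispersion relative to the utility shocks. The parameter of interest is $b=\beta_1$, the coefficient on the endogenous regressor in the utility of alternative 1.

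Write $\vartheta=(\mu,\beta,\Sigma)$ and $\theta=(\vartheta,\omega)$, identifying $\omega$ with its $d-1$ free entries. Let $p=\dim\vartheta$ and

$$K=\lceil p/J\rceil-1,\qquad\text{so that}\qquad KJ<p\le(K+1)J. \tag{2.2}$$

Let $L\in\mathbb R^J$ be a known attribute, with $0,L_1,\dots,L_J$ distinct. We consider three designs, of which the first is that of the incorporation study.

| Design | Restrictions | $p-\binom{J+1}2$ | $K$ |
|---|---|---|---|
| A | $\mu$ and $\beta$ proportional to $L$ | $1$ | $\lceil J/2\rceil$ |
| B | $\beta$ proportional to $L$ | $J$ | $\lceil (J+1)/2\rceil$ |
| C | none | $2J-1$ | $\lceil (J+3)/2\rceil$ if $J\ge3$; $2$ if $J=2$ |

**Assumption 2.1 (Regressors).** The law of $(X_i,Z_i)$ is fixed. The vector $W_i$ is bounded and has a nonsingular covariance matrix. Its support contains infinitely many points of some line.

**Assumption 2.2 (First-stage Estimation).** The following holds both for $M_i\equiv1$ and for Efron's multinomial weights $M_i$. The fitted residuals $\hat v_i$ depend only on $(X_l,Z_l,M_l)_{l\le n}$, and for every polynomial $q$,

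$$\max_i|\hat v_i-v_i|=o_P(n^{-1/4}),\qquad \frac1{\sqrt n}\sum_{i=1}^nM_i\,q(W_i)(\hat v_i-v_i)=O_P(1).$$

**Assumption 2.3 (Prior).** The prior $\Pi$ has a fixed continuous density $\pi$ whose support is a compact subset of the parameter space.

A continuously distributed first-stage error supplies the line in Assumption 2.1, even when $Z_i$ is discrete. Assumption 2.2 combines the usual uniform rate with root-$n$ behavior of linear functionals of the first stage. When $Z_i$ has finite support, cell means satisfy it, since their errors are uniformly $O_P(n^{-1/2})$.

### 2.2 The Order of the Information Matrix

Let $P_j(t)$ be the probability of alternative $j$ when the mean utility vector is $\mu+t\beta$. Expand the log-odds around zero:

$$\eta(t;\vartheta)=\Big(\log\frac{P_j(t)}{P_0(t)}\Big)_{j=1}^J=\sum_{l\ge0}c_l(\vartheta)\,t^l,\qquad \Psi_k=(c_0,\dots,c_k).$$

**Theorem 2.1 (Maximal Rank).** *In each design, for all $\vartheta$ outside a closed Lebesgue-null set:*

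*(i) the derivative of $\Psi_K$ has rank $p$;*

*(ii) the derivative of $(\Psi_{K-1},b)$ has rank $KJ+1$.*

Part (i) says that the derivatives up to order $K$ determine $\vartheta$ locally. Part (ii) says that no lower derivative is redundant, and that the lower derivatives together leave $b$ undetermined.

Call $\theta^\circ$ *regular* if $\vartheta^\circ$ satisfies (i) and (ii) and $w^\top\omega^\circ$ is nonconstant on the line in Assumption 2.1. Almost every $\theta^\circ$ is regular. Let $V_r$ be the second-stage information matrix at $\theta^\circ$ when $\zeta_0$ is known. This is the matrix $V_0$ of Liu and Yu.

**Corollary 2.1.** *Under Assumption 2.1, let $\theta^\circ$ be regular and let $r\to0$. The eigenvalues of $V_r$ consist of $J$ of exact order $r^{2l}$ for each $l=0,\dots,K-1$, another $p-KJ$ of exact order $r^{2K}$, and another $d-1$ of exact order $r^2$. Moreover,*

$$(V_r^{-1})_{bb}\asymp r^{-2K},\qquad (V_r^{-1})_{\omega_s\omega_s}\asymp r^{-2},\quad s=2,\dots,d.$$

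The coefficient ratios $\omega_s$ thus have standard errors of order $1/(\sqrt n\,r)$, as in a binary probit. The coefficient $b$ has a standard error of order $1/(\sqrt n\,r^K)$, so the flatness affects the regression coefficients as well as the covariance parameters.

### 2.3 A Sharp Threshold for Bootstrap Inference

Let $\hat W_i$ be $W_i$ with $\hat v_i$ in place of $v_i$, and put

$$\ell_n(\theta)=\sum_{i=1}^nM_i\log P_{C_i}(r\hat W_i^\top\omega;\vartheta).$$

The quasi-posterior is proportional to $e^{\ell_n}\pi$ with unit weights. The bootstrap quasi-posterior uses the multinomial weights. Denote the corresponding means of $b$ by $\tilde b_n$ and $\tilde b_n^*$.

Let $\mathcal C_n$ be the equal-tailed $1-\alpha$ credible interval for $b$. Let $\mathcal C_n^{PC}$ be the percentile interval of Liu and Yu, whose endpoints are the $\alpha/2$ and $1-\alpha/2$ quantiles of $\tilde b_n^*$ given the data. In this subsection $r=n^{-a}$.

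**Theorem 2.2 (Above the Threshold).** *Suppose Assumptions 2.1 to 2.3 hold and $0<a<1/(2K)$. Every regular $\theta^\circ$ has a neighborhood such that, if $\pi$ is supported in it and $\pi(\theta^\circ)>0$, then*

$$\sqrt n\,r^K(\tilde b_n-b^\circ)\Rightarrow\mathbb N(0,s^2)\quad\text{for some }s>0,$$

*and the coverage probabilities of $\mathcal C_n$ and $\mathcal C_n^{PC}$ both tend to $1-\alpha$.*

The credible interval is valid here because the control function enters utility at the vanishing scale $r$. There is no conflict with Liu and Yu, who hold $r$ fixed.

**Theorem 2.3 (Below the Threshold).** *Suppose Assumptions 2.1 to 2.3 hold and*

$$\frac1{2k+2}<a<\frac1{2k}\qquad\text{for some }k\in\{1,\dots,K-1\}.$$

*For $\Pi$-almost every $\theta^\circ$, the quasi-posterior and the bootstrap quasi-posterior both converge weakly in probability to the nonrandom law*

$$\Pi^\circ=\Pi\big(\,\cdot\mid\Psi_k(\vartheta)=\Psi_k(\vartheta^\circ),\ \omega=\omega^\circ\big).$$

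*Under this law $b$ has no atoms and its mean differs from $b^\circ$. Both endpoints of $\mathcal C_n^{PC}$ converge in probability to that mean, so*

$$P_{\theta^\circ}\{b^\circ\in\mathcal C_n^{PC}\}\to0.$$

*In contrast, $\int P_\theta\{b\in\mathcal C_n\}\,d\Pi(\theta)\to1-\alpha$.*

Theorem 2.3 holds for every prior satisfying Assumption 2.3, however diffuse. Corollary 2.1 shows that the information matrix is nonsingular at every large $n$ along these sequences.

**Remark 2.1.** No other estimator moves the threshold. By Theorem 2.1(ii), every neighborhood of a regular $\theta^\circ$ contains a point with the same $(\Psi_{K-1},\omega)$ and a different $b$. The two sets of choice probabilities differ by $O(r^K)$ and are bounded away from zero. The Kullback–Leibler divergence between the samples is therefore $O(nr^{2K})$. If $a>1/(2K)$, no estimator of $b$ is consistent at both points.

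**Remark 2.2.** In their Appendix E, Liu and Yu consider taking one quasi-posterior draw from each bootstrap sample, and find that it overcovers in simulations. The law of that draw is the average of the bootstrap quasi-posteriors. In the setting of Theorem 2.3 it converges to $\Pi^\circ$ by bounded convergence, so this procedure does not collapse.

## 3. The Incorporation Study and Two Extensions

The first specification of Liu and Yu is Design A with $J=2$, provided the three values of the legal index differ. Then $K=1$ and the range in Theorem 2.3 is empty, so that theorem raises no objection to their estimates.

This is the only case in the table with $K=1$. Adding a fourth alternative, or alternative-specific intercepts, gives $K=2$, and the bootstrap then fails for $1/4<a<1/2$. With eleven alternatives, Design A has $K=5$, and the sample needed for a given precision grows like $r^{-10}$.

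The first extension removes the single index. Consider the general model without exclusion restrictions,

$$U_i=\mu+rBW_i+\epsilon_i,\qquad \Sigma_{11}=1, \tag{3.1}$$

where $\mu$ and the $J\times d$ matrix $B$ are unrestricted. It has $p'=(d+1)J+\binom{J+1}2-1$ parameters.

**Proposition 3.1.** *Suppose the support of $W_i$ is bounded and has nonempty interior. Let $k$ be the least integer with $J\binom{k+d}{d}\ge p'$. There is $K'\in\{k,k+1\}$, depending only on $J$ and $d$, such that at almost every parameter value the smallest eigenvalue of the information matrix of (3.1) has exact order $r^{2K'}$.*

For fixed $d$ this gives $K'=(d!\,J/2)^{1/d}+O(1)$. The exponent stays bounded as $J$ grows if and only if $d$ grows at least like a positive power of $J$.

The second extension dispenses with small dispersion and holds at every parameter value.

**Proposition 3.2.** *In (2.1), let $J\ge3$ and fix $r$ and $\theta$. Suppose $|rW_i^\top\omega|\le\bar t$, and put $R^2=\bar t^{\,2}\beta^\top\Sigma^{-1}\beta$. There is a symmetric matrix $\Delta$ with $\Delta_{11}=0$ and $\|\Sigma^{-1/2}\Delta\Sigma^{-1/2}\|_{op}=1/2$ such that, for every $n$, the total variation distance between samples generated with $\Sigma+\Delta$ and $\Sigma-\Delta$ is at most*

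$$2n\,\inf_{x>0}\frac{\exp\{R^2\sinh^2x-\lfloor J/2\rfloor x\}}{1-e^{-x}}.$$

The two matrices assign variances in the ratio three to one to some utility contrast. If $\bar t\max_j|\beta_j|$ is bounded and the eigenvalues of $\Sigma$ are bounded away from zero, then $R^2=O(J)$. A small fixed $x$ then makes the bound $O(ne^{-cJ})$ for some $c>0$. Telling the matrices apart requires exponentially many observations, even when the first stage and all regression coefficients are known.

## 4. Conclusion

When the regressors and the control function act through one index, the flatness of the MNP likelihood is described by one integer, close to half the number of alternatives. That integer gives the precision of the structural coefficient and the point at which bootstrapping the quasi-posterior mean fails. Some cases remain open: Theorem 2.2 is local, the exact orders exclude a null set of parameters, and the boundary exponents $a=1/(2k)$ with $k\le K$ are not covered. With several indices, we determine the exponent only to within one.

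## Appendix A: Proofs of Main Results

**Proof of Theorem 2.1.** The log-odds map is a diffeomorphism, so we may work with $P(t)=(P_1(t),\dots,P_J(t))^\top$. Write $[f]_N$ for the first $N$ Taylor coefficients of $f$ at zero. In the coordinates $(\mu,\beta,\log\sigma_e)$, a tangent vector is $(\dot\mu,\dot\beta,\nu)$ with $\nu_{01}=0$.

For (i), let $N=K+1$ and let $\mathcal T$ be the whole tangent space. For (ii), let $N=K$ and $\mathcal T=\{\dot\beta_1=0\}$. Let $\rho$ be the largest rank, over $\vartheta$, of the derivative of $[P]_N$ on $\mathcal T$. Its minors are analytic on a connected set if we allow $\beta=0$, so the rank equals $\rho$ outside a closed null set. We must show that $\rho\ge p$ in (i) and $\rho\ge KJ$ in (ii).

Rescaling utilities shows that $\rho$ does not depend on the value at which $\Sigma_{11}$ is fixed. We may therefore use any positive definite $\Sigma$ as the base point, keeping $\nu_{01}=0$.

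Fix $(\bar\mu,\beta)$ allowed by the design, with $\bar\mu_e\beta_e\ne0$ for every edge. In Design C, require also that $\bar\mu_j\beta_1\ne\bar\mu_1\beta_j$ for $j\ge2$. Put $\mu=\tau\bar\mu$ and $\kappa_e=\sigma_e^{-2}$, and define

$$u_e(t)=\dot\mu_e+t\dot\beta_e-\nu_e(\mu_e+t\beta_e),\qquad g_e(t)=\exp\{-\kappa_e(\mu_e\beta_et+\beta_e^2t^2/2)\}.$$

*Step 1: reduction to pairs of alternatives.* Let $F_S$ be the functions in Lemma B.1. Differentiate (B.3) repeatedly in $t$, using (B.2). The derivative of $[P]_N$ then takes the form

$$\sum_{|S|\ge2}F_S(\tau\bar\mu)\,A_S(\tau),$$

where the matrices $A_S$ are polynomial in $\tau$. The sum in (B.2) involves only larger sets. Hence, for an edge $e$, the matrix $A_e$ represents the map $\dot\vartheta\mapsto[\iota_eg_eu_e]_N/(\sqrt{2\pi}\sigma_e)$.

Every minor of order $\rho+1$ vanishes for all $\tau$. By Lemma B.2, for almost every $\Sigma$ it still vanishes when the $F_S$ are replaced by arbitrary real numbers. Set those with $|S|\ge3$ equal to zero. It follows that

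$$\dot\vartheta\mapsto\Big[\sum_ey_e\,\iota_e\,g_e\,u_e\Big]_N\quad\text{has rank at most $\rho$ on }\mathcal T \tag{A.1}$$

for all real $y_e$ and $\tau$. The minors of this map are polynomials in $(\kappa_e)$ that vanish on a set of positive measure. Thus (A.1) holds for all real $\kappa_e$ as well.

*Step 2: separating the edges.* Define a graph $H$ by

$$H=\{01\}\ \text{ in A},\qquad H=\{0j:j\ge1\}\ \text{ in B},\qquad H=\{01\}\cup\{0j,1j:j\ge2\}\ \text{ in C}.$$

In each case $p=\binom{J+1}2+|H|$. The tangent vectors with $\nu_e=0$ for all $e\notin H$ therefore form a space of dimension $2|H|$.

For $\tau\ne0$, the map $\dot\vartheta\mapsto(u_e)_{e\in H}$ is injective on this space. Indeed, $u_{01}=0$ gives $\dot\mu_1=\dot\beta_1=0$, which settles Design A. In Design B it gives $\dot\beta=0$, and then $u_{0j}=0$ gives $\nu_{0j}=\dot\mu_j=0$. In Design C, the equations $u_{0j}=u_{1j}=0$ read

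$$(\dot\mu_j,\dot\beta_j)=\nu_{0j}(\mu_j,\beta_j)=\nu_{1j}(\mu_j-\mu_1,\beta_j-\beta_1).$$

The vectors $(\mu_j,\beta_j)$ and $(\mu_j-\mu_1,\beta_j-\beta_1)$ are independent, so all four unknowns vanish.

The tangent space consequently has the following basis. For $e\in H$ and $s\in\{0,1\}$, take the vector in the above space with $u_e=t^s$ and $u_{e'}=0$ for the other $e'\in H$. For $e\notin H$, take the vector whose only nonzero coordinate is $\nu_e=-1$. Deleting the vector indexed by $(e,s)=(01,1)$ leaves a basis of $\{\dot\beta_1=0\}$.

In (A.1), put $y_e=1$ on $H$ and $y_e=\delta$ off $H$. Divide the column of each $e\notin H$ by $\delta\mu_e$, and let $\delta\to0$. Next put $\kappa_e=-z_e/(\tau\bar\mu_e\beta_e)$, and let $\tau\to\infty$. The columns converge to

$$[\iota_e\exp(z_et)]_N\quad\text{for all }e,\qquad[\iota_e\,t\exp(z_et)]_N\quad\text{for }e\in H, \tag{A.2}$$

with the second column of $01$ omitted in (ii). Rank cannot increase in a limit, so (A.2) has rank at most $\rho$ for all real $z_e$.

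*Step 3: forests.* Let $\mathcal G$ be the complete graph on $\{0,\dots,J\}$ with the edges of $H$ doubled. It has $p$ edges. A set of $s\ge2$ vertices spans at most $\binom s2+e(s)$ of them, where $e(s)$ equals $1$, $s-1$, and $2s-3$ in the three designs. The ratio $\{\binom s2+e(s)\}/(s-1)$ is nondecreasing in the integer $s$ and equals $p/J$ at $s=J+1$. Hence

$$\text{any $s$ vertices span at most $(s-1)p/J$ edges of }\mathcal G. \tag{A.3}$$

A loopless multigraph splits into $N$ forests if every set of $s\ge1$ vertices spans at most $N(s-1)$ edges (Nash-Williams, 1964). By (2.2) and (A.3), $\mathcal G$ splits into $K+1$ forests.

A multigraph has $K$ edge-disjoint spanning trees if every partition of its vertices into $c$ classes is crossed by at least $K(c-1)$ edges (Tutte, 1961; Nash-Williams, 1961). By (A.3), a partition with $c\ge2$ is crossed in $\mathcal G$ by at least $(c-1)p/J>K(c-1)$ edges. So $\mathcal G$ still has $K$ such trees after one copy of $01$ is deleted.

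*Step 4: choosing the $z_e$.* Step 3 provides $N$ forests, with a total of $p$ edges in (i) and $KJ$ edges in (ii). Assign to an edge $e$ of the $l$th forest, $0\le l<N$, the column $[\iota_et^l]_N$. These columns are independent. We replace them, one edge at a time, by columns from (A.2).

Suppose $e$ has two columns. Choose linear functionals $\lambda_1,\lambda_2$ that are dual to them and vanish on all other current columns. The vectors $[\iota_e\exp(zt)]_N$, $z\in\mathbb R$, span a space containing both columns. Therefore the polynomials

$$q_i(z)=\lambda_i\big([\iota_e\exp(zt)]_N\big),\qquad i=1,2,$$

are linearly independent, and their Wronskian is nonzero at some $z_e$. The second column in (A.2) is the derivative of the first in $z_e$, so the replacement preserves independence. If $e$ has one column, choose $z_e$ with $q_1(z_e)\ne0$ and use the first column in (A.2).

We obtain $p$ independent columns of (A.2) in (i), and $KJ$ in (ii). ∎

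**Proof of Corollary 2.1.** Put $T=W^\top\omega^\circ$. For every $m$,

$$1,T,\dots,T^m,W_2,\dots,W_d\quad\text{are linearly independent in }L^2. \tag{A.4}$$

To see this, restrict a linear relation to the line in Assumption 2.1, which eliminates $T^2,\dots,T^m$. The remaining coefficients vanish because the covariance matrix of $W$ is nonsingular. Also $c_1\ne0$ whenever $\beta\ne0$, since (B.1) gives

$$\beta^\top P'(0)=\sum_e\frac{\beta_e^2F_e(\mu)}{\sqrt{2\pi}\,\sigma_e}>0.$$

By Theorem 2.1 we can select a subvector $\psi_K$ of $c_K$, of length $p-KJ$, such that

$$\psi=(\psi_0,\dots,\psi_K),\qquad\psi_l=c_l\ \text{ for }l<K, \tag{A.5}$$

is a coordinate system near $\vartheta^\circ$. Part (ii) gives $\partial b/\partial\psi_K\ne0$ at $\vartheta^\circ$.

The choice probabilities are bounded away from zero. Hence $\dot\theta^\top V_r\dot\theta$ is comparable to the squared $L^2$ norm of the derivative of the log-odds. That derivative is

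$$\sum_{l\le K}r^l\dot c_lT^l+rc_1W^\top\dot\omega+O\big(r^{K+1}|\dot\vartheta|+r^2|\dot\omega|\big).$$

By (A.4) and Theorem 2.1(i), the remainder is $O(r)$ times the norm of the leading terms. Since $|\dot\psi_K|\le|\dot c_K|\le C|\dot\psi|$, we obtain, uniformly in $\dot\theta\neq0$,

$$\dot\theta^\top V_r\dot\theta\asymp\sum_{l\le K}r^{2l}|\dot\psi_l|^2+r^2|\dot\omega|^2.$$

The Courant–Fischer theorem gives the eigenvalues. The formula $(V_r^{-1})_{bb}=\sup\dot b^2/(\dot\theta^\top V_r\dot\theta)$ and its analogue for $\omega_s$ give the remaining claims. ∎

**Proof of Theorem 2.2.** Choose a neighborhood on which $\chi=(\psi,\omega)$ is a diffeomorphism onto a ball, with inverse smooth up to the boundary. Put $g=D_n(\chi-\chi^\circ)$, where the diagonal matrix $D_n$ multiplies the block of order $l$ by $\sqrt n\,r^l$ and multiplies $\omega$ by $\sqrt n\,r$. Every diagonal entry of $D_n$ is a positive power of $n$.

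Let $h_\theta$ be as in Lemma B.3. We claim that, for a fixed injective linear map $\mathcal H$,

$$\|h_\theta\|\ge c|g|,\qquad h_\theta=\mathcal Hg+o(1)\quad\text{uniformly for bounded }g. \tag{A.6}$$

The inequality follows from (B.4), because $|c_1|$ is bounded away from zero. For the expansion, note that $|\psi-\psi^\circ|\le|g|/(\sqrt n\,r^K)$. Thus $c_1\to c_1^\circ$, the terms of order $l>K$ in (B.4) are $O(r)$, and

$$\sqrt n\,r^K(c_K-c_K^\circ)=(\partial c_K/\partial\psi_K)\,g_K+o(1).$$

In the same way, $\sqrt n\,r^K(b-b^\circ)=\gamma^\top g+o(1)$ for bounded $g$, with $\gamma\ne0$. This quantity is bounded by $C|g|$ throughout the neighborhood.

Define $S_n$ and the positive definite matrix $\Gamma$ by $S_n^\top g=\xi_n[\mathcal Hg]$ and $g^\top\Gamma g=\mathcal I(\mathcal Hg)$. Lemma B.3 gives

$$\ell_n(\theta)-\ell_n(\theta^\circ)=S_n^\top g-\tfrac12g^\top\Gamma g+o_P(1)\quad\text{uniformly for bounded }g, \tag{A.7}$$

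and, with probability tending to one,

$$\ell_n(\theta)-\ell_n(\theta^\circ)\le O_P(1)-c|g|^2\quad\text{on the support of }\pi. \tag{A.8}$$

The prior density of $\chi$ is bounded, continuous, and positive at $\chi^\circ$. Apply (A.7) on a large ball and (A.8) outside it. The quasi-posterior density of $g$ then differs from that of $\mathbb N(\Gamma^{-1}S_n,\Gamma^{-1})$ by $o_P(1)$ in $L^1\big((1+|g|)\,dg\big)$. Consequently

$$\sqrt n\,r^K(\tilde b_n-b^\circ)=\gamma^\top\Gamma^{-1}S_n+o_P(1).$$

The same expansion holds for $\tilde b_n^*$ with the weighted sum $S_n^*$.

The summands of $S_n$ are bounded, centered, and i.i.d. for each $n$, with covariance tending to $\Gamma$. The Lindeberg theorem gives $S_n\Rightarrow\mathbb N(0,\Gamma)$. Applied to the resampled summands, it gives $S_n^*-S_n\Rightarrow\mathbb N(0,\Gamma)$ conditionally on the data, in probability.

After scaling by $\sqrt n\,r^K$, the sampling law of $\tilde b_n-b^\circ$, the bootstrap law of $\tilde b_n^*-\tilde b_n$, and the quasi-posterior of $b-\tilde b_n$ all converge to $\mathbb N(0,\gamma^\top\Gamma^{-1}\gamma)$. Both coverage statements follow from the symmetry and continuity of this law. ∎

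**Proof of Theorem 2.3.** Now put $\chi=(\Psi_k,\omega)$. By Theorem 2.1(ii), the map $(\chi,b)$ is a submersion outside a closed null set. Preimages of null sets under it are therefore null, and $(\chi,b)$ has a joint Lebesgue density under $\Pi$. In particular, $\Pi$-almost surely, the conditional law of $b$ given $\chi$ has no atoms, and

$$b\ne\mathbb E_\Pi[b\mid\chi]. \tag{A.9}$$

The critical points of $\chi$ in the support of $\pi$ have a compact image, which is null by Sard's theorem. Let $\mathcal R$ be its complement. For continuous $f$, the image of the measure $f\,d\Pi$ under $\chi$ has a density $m_f$ that is continuous on $\mathcal R$. This follows by covering a fiber with finitely many charts in which $\chi$ is a projection, and using a partition of unity. The ratios $m_f/m_1$ define a version of the conditional prior.

For $\Pi$-almost every $\theta^\circ$, the point is regular, $\pi(\theta^\circ)>0$, and $\chi^\circ\in\mathcal R$. Then $m_1(\chi^\circ)>0$. Fix such a point at which (A.9) and the absence of atoms also hold.

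Define $D_n$ and $g$ as in the preceding proof, with blocks of order $l\le k$. The diagonal entries of $D_n$ are again positive powers of $n$. Since $\sqrt n\,r^{k+1}\to0$, the terms of order $l>k$ in (B.4) vanish uniformly on the whole support of $\pi$. Since $k\ge1$, we have $c_1\to c_1^\circ$ for bounded $g$. Thus (A.6) to (A.8) hold again, with a new $\mathcal H$ and for either set of weights. It follows that

$$\det D_n\int f\,e^{\ell_n(\theta)-\ell_n(\theta^\circ)}\,d\Pi=m_f(\chi^\circ)\int e^{S_n^\top g-g^\top\Gamma g/2}\,dg+o_P(1). \tag{A.10}$$

To verify (A.10), split the range of integration into three parts.

- For $|g|\le A$, use (A.7) and the continuity of $m_f$.
- For $|g|>A$ with $\chi$ in a small fixed neighborhood of $\chi^\circ$, the density $m_1$ is bounded. By (A.8), this part is at most $O_P(1)\int_{|g|>A}e^{-c|g|^2}dg$, which is small for large $A$.
- For $\chi$ outside that neighborhood, $|g|$ exceeds a positive power of $n$. By (A.8), this part is negligible even after multiplication by $\det D_n$.

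The integral on the right of (A.10) is bounded away from zero. Dividing by the case $f=1$ shows that both quasi-posterior means of $f$ converge in probability to $m_f(\chi^\circ)/m_1(\chi^\circ)=\int f\,d\Pi^\circ$.

Take $f=b$. By Markov's inequality, the convergence of $\tilde b_n^*$ in joint probability implies that its conditional quantiles converge to the same constant. By (A.9), that constant is not $b^\circ$.

Finally, the quasi-posterior distribution function of $b$ at $b^\circ$ converges in probability to $\Pi^\circ(b\le b^\circ)$. When $\theta^\circ$ is drawn from $\Pi$, this limit is uniform on $[0,1]$. Dominated convergence gives the average coverage of $\mathcal C_n$. ∎

**Proof of Proposition 3.1.** Let $K'$ be the least degree for which the Taylor polynomial of the choice probabilities in $w$, at mean $\mu+Bw$, has generic rank $p'$ in the parameters. Monomials in $W$ are independent in $L^2$. The expansion used for Corollary 2.1 therefore bounds the smallest eigenvalue below by a multiple of $r^{2K'}$. A direction annihilating all coefficients of lower degree gives the matching upper bound. Counting coefficients shows that $K'\ge k$. It remains to prove full rank at degree $k+1$.

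Let $\beta_j^\top$ be the rows of $B$, and put $m_j(w)=\mu_j+\beta_j^\top w$. Step 1 of the proof of Theorem 2.1 applies unchanged with $Bw$ in place of $t\beta$. Use the following tangent basis:

- the coordinate directions of $(\mu,B)$;
- for $j\ge2$, the direction with $\nu_{0j}=1$ and $\dot m_j=m_j$;
- for each edge $e$ not containing $0$, the direction with $\nu_e=-1$.

Give weight $1$ to the edges $0j$, weight $\delta$ to the edges $1j$ with $j\ge2$, and weight $\delta^2$ to the rest. Rescale the columns and let $\delta\to0$. The limiting columns are $\iota_eg_e$ multiplied by $1,w_1,\dots,w_d$ when $e=0j$, by $m_j$ and $m_j-m_1$ when $e=1j$, and by $m_e$ otherwise.

The span of $m_j$ and $m_j-m_1$ contains $(\bar\mu_1\beta_j-\bar\mu_j\beta_1)^\top w$. Put $\kappa_e=-z_e/(\tau\bar\mu_e)$ with $z_{0j}=0$. Rescale, let $\tau\to\infty$, and then let $\bar\mu\to(1,\dots,1)$. The columns of the edges $0j$ become a basis of the affine maps. Every other edge contributes $\iota_e\exp(z_e\beta_e^\top w)$, and each edge $1j$ also contributes the derivative of this column in $z_e$.

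By the replacement argument of Step 4, it suffices to do the following. Take the complete graph on $\{1,\dots,J\}$ with the edges at vertex 1 doubled. Assign to each edge copy a degree $l\in\{2,\dots,k+1\}$ so that the maps $\iota_e(\beta_e^\top w)^l$ are independent.

Let $d_l=\binom{l+d-1}{l}$. Suppose the edges of degree $l$ form a simple graph whose vertices can be ordered so that each has at most $d_l$ earlier neighbors. Then their maps are independent for generic $B$. Indeed, the coordinate of the last vertex involved in a relation would give a relation among at most $d_l$ generic $l$th powers of linear forms. Such powers are independent, because $l$th powers span the $d_l$-dimensional space of forms of degree $l$.

The definition of $k$ gives $2\sum_{l=2}^kd_l\ge J$. Partition $\{1,\dots,J\}$ into possibly empty sets $A_l,A_l'$, $2\le l\le k$, of size at most $d_l$, with $1\in A_2$. Assign degrees as follows.

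- Edges inside $A_l$, and edges between $A_l$ and $A_l'$, get degree $l$.
- For $l<i$, edges in $A_l\times A_i$ and $A_l'\times A_i'$ get degree $l$, while edges in $A_l\times A_i'$ and $A_l'\times A_i$ get degree $i$.
- Edges inside the sets $A_l'$, and the second copies of the edges at vertex 1, get degree $k+1$.

For degree $l\le k$, list $A_l$ first, then $A_l'$, then the other vertices. For degree $k+1$, list vertex 1 first. The ordering condition holds in each case. ∎

**Proof of Proposition 3.2.** Let $f(s;\Sigma')$ be the vector of all $J+1$ choice probabilities at mean $\mu+s\bar t\beta$ and covariance $\Sigma'$. Let $a_l(\Sigma')$ be its Chebyshev coefficients on $[-1,1]$, and put $N=\lfloor J/2\rfloor$.

The matrices $\Delta$ satisfying the two stated constraints form a sphere in a normed space of dimension $\binom{J+1}2-1$, which exceeds $NJ$ when $J\ge3$. The map

$$\Delta\mapsto\big(a_l(\Sigma+\Delta)-a_l(\Sigma-\Delta)\big)_{l<N}$$

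is odd and continuous. It takes values in a space of dimension $NJ$, since probabilities sum to one. By the Borsuk–Ulam theorem it has a zero.

Adding $iy$ to the mean multiplies the modulus of the normal density by $\exp(y^\top\Sigma'^{-1}y/2)$. Since $\Sigma\pm\Delta\succeq\Sigma/2$, the functions $f(\cdot\,;\Sigma\pm\Delta)$ are entire with $\ell^1$ norm at most $\exp\{R^2(\operatorname{Im}s)^2\}$. Shifting the contour in $a_l=\pi^{-1}\int_{-\pi}^{\pi}f(\cos u)e^{ilu}du$ by $ix$ gives

$$\|a_l\|_1\le2\exp(R^2\sinh^2x-lx).$$

Summing over $l\ge N$ for both matrices and dividing by two bounds the total variation distance for one observation. The distance for $n$ observations is at most $n$ times as large. ∎

## Appendix B: Proofs of Technical Lemmas

Let $U\sim\mathbb N(x,\Sigma)$ and $U_0=0$. For a nonempty set $S$ of alternatives, let $\mathcal V_S=\operatorname{span}\{\iota_e:e\subset S\}$ and

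$$\delta_S(x)=\max_{0\ne c\in\mathcal V_S}\frac{(c^\top x)^2}{c^\top\Sigma c},$$

with $\delta_S=0$ for singletons. Condition on the utilities in $S$ being equal. Let $Q_S(x)>0$ be the conditional probability that their common value is the maximum. For $m\notin S$, let $\lambda_{m|S}(x)$ be the conditional mean of the difference between that value and $U_m$, divided by its conditional standard deviation. This function is linear in $x$. Put $F_S=e^{-\delta_S/2}Q_S$, and let $\phi$ be the standard normal density.

**Lemma B.1.** *We have*

$$\nabla Q_S=\sum_{m\notin S}\phi(\lambda_{m|S})\,Q_{S\cup\{m\}}\nabla\lambda_{m|S}, \tag{B.1}$$

$$\nabla F_S=-\tfrac12F_S\nabla\delta_S+\frac1{\sqrt{2\pi}}\sum_{m\notin S}F_{S\cup\{m\}}\nabla\lambda_{m|S}. \tag{B.2}$$

*With $u_e$ as in the proof of Theorem 2.1, and matrices $R_S$ depending only on $\Sigma$,*

$$\dot P(t)=\sum_e\frac{F_e(\mu+t\beta)}{\sqrt{2\pi}\,\sigma_e}\,u_e(t)\,\iota_e+\sum_{|S|=3}F_S(\mu+t\beta)\,R_S\nu. \tag{B.3}$$

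*Proof.* The function $Q_S$ is a standardized normal distribution function with arguments $\lambda_{m|S}$. Differentiating in these arguments gives (B.1). Factoring the normal density of the utility differences gives $\delta_{S\cup\{m\}}=\delta_S+\lambda_{m|S}^2$, and (B.2) follows.

For (B.3), note that $P_j=Q_{\{j\}}$. Its arguments $(x_j-x_k)/\sigma_{jk}$ have derivatives $\pm u_{jk}/\sigma_{jk}$, which produce the first sum. Its correlations depend only on $\Sigma$. By Plackett (1954), the derivative of a standardized normal distribution function in a correlation equals its mixed derivative in the two corresponding arguments. Here that mixed derivative is $F_{\{j,k,m\}}$ times a function of $\Sigma$. ∎

**Lemma B.2.** *Suppose $\bar\mu_e\ne0$ for every edge. For almost every positive definite $\Sigma$, the functions $\tau$ and $F_S(\tau\bar\mu)$, $|S|\ge2$, are algebraically independent over $\mathbb R$.*

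*Proof. (a) The exponents.* We first show that the functions $\Sigma\mapsto\delta_S(\bar\mu)$, $|S|\ge2$, are linearly independent. Given a nontrivial relation, choose $S$ maximal under inclusion among the sets with nonzero coefficient. Choose a unit vector $c\in\mathcal V_S$ with $c^\top\bar\mu\ne0$ that lies in no $\mathcal V_{S'}$ with $S'\subsetneq S$. Since $\mathcal V_S\cap\mathcal V_{S'}=\mathcal V_{S\cap S'}$, we have $c\in\mathcal V_{S'}$ only if $S'\supseteq S$.

Let $\Sigma=I-(1-\varepsilon)cc^\top$ with $\varepsilon\downarrow0$. Then $\delta_S(\bar\mu)$ diverges while all other terms of the relation stay bounded, a contradiction. Each nontrivial rational relation therefore holds only on a proper analytic subset. Hence, for almost every $\Sigma$, the numbers $\delta_S(\bar\mu)$ are linearly independent over $\mathbb Q$. Fix such a $\Sigma$.

*(b) Gaussian antiderivatives.* Let $\mathbb K$ be the field of quotients of finite sums $\sum_cq_c(\tau)e^{-c\tau^2}$, with real $c$ and polynomial $q_c$. We claim that no $f\in\mathbb K$ satisfies $f'=\sum_{c>0}a_ce^{-c\tau^2}$ with constants $a_c$ not all zero.

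Otherwise, let $c$ be the least index with $a_c\ne0$. Then $e^{c\tau^2}\{f(\infty)-f(\tau)\}$ belongs to $\mathbb K$ and has, as $\tau\to\infty$, the divergent asymptotic expansion

$$a_c\sum_{i\ge0}(-1)^i(2i-1)!!\,(2c)^{-i-1}\tau^{-2i-1}.$$

Every nonzero element of $\mathbb K$ has the form $q(\tau)e^{c'\tau^2}\{1+O(e^{-\varepsilon\tau^2})\}$ with $q$ rational and $\varepsilon>0$. Here $c'$ must be zero. The expansion is then the convergent Laurent series of $q$, a contradiction.

*(c) Iterated integrals.* For finite words $w$ in the positive reals, define $I_\emptyset=1$ and $I_{cw}(\tau)=\int_0^\tau e^{-cs^2}I_w(s)\,ds$. We claim that these functions are linearly independent over $\mathbb K$.

If not, choose a relation $\sum_wf_wI_w=0$ whose longest word is as short as possible and which, subject to that, has the fewest words of that length. This length is positive. Normalize so that $f_{c_0w_0}=1$ for one longest word $c_0w_0$. Differentiation gives

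$$\sum_w\Big(f_w'+\sum_cf_{cw}e^{-c\tau^2}\Big)I_w=0.$$

This relation is smaller, so all its coefficients vanish. The coefficients $f_{cw_0}$ are thus constants, and $-f_{w_0}'=\sum_cf_{cw_0}e^{-c\tau^2}$. This contradicts (b).

*(d) Conclusion.* The real span $\mathcal A$ of the $I_w$ is closed under products, by the product rule and induction on the total word length. By (B.1) and downward induction on $|S|$, it contains every $Q_S(\tau\bar\mu)$. The terms with $\lambda_{m|S}(\bar\mu)=0$ drop out of the derivative in $\tau$.

A polynomial relation among $\tau$ and the $F_S$ has the form

$$\sum_{\mathbf n}q_{\mathbf n}(\tau)\exp\Big\{-\frac{\tau^2}2\sum_Sn_S\delta_S(\bar\mu)\Big\}\prod_SQ_S(\tau\bar\mu)^{n_S}=0.$$

Expand each product, which is a nonzero element of $\mathcal A$, in the $I_w$. By (c), the total coefficient of every $I_w$ vanishes. By (a), the exponentials are distinct, and hence independent over the polynomials. Every $q_{\mathbf n}$ is therefore zero. ∎

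For the last lemma, let $r=n^{-a}$ with $a>0$, and fix $m\ge K$ with $nr^{m+1}\to0$. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^J$ of degree at most $m$, with any norm. Put $G(\eta)=\log(1+\sum_je^{\eta_j})$, $Y_i=(\mathbb I\{C_i=j\})_{j=1}^J$, $T_i=W_i^\top\omega^\circ$, and $e_i=Y_i-P(rT_i;\vartheta^\circ)$. For $f\in\mathcal P$, define

$$\xi_n[f]=\frac1{\sqrt n}\sum_iM_i\,e_i^\top f(W_i),\qquad\mathcal I(f)=\mathbb E\big[f(W)^\top\nabla^2G(c_0^\circ)f(W)\big].$$

Finally, define $h_\theta\in\mathcal P$ by

$$h_\theta(w)=\sqrt n\,\Big\{\sum_{l\le m}r^l(c_l-c_l^\circ)(w^\top\omega^\circ)^l+rc_1\,w^\top(\omega-\omega^\circ)\Big\}. \tag{B.4}$$

**Lemma B.3.** *Under Assumptions 2.1 to 2.3, let $\theta^\circ$ be a regular point in the support of $\pi$. For either set of weights and every fixed $A$,*

$$\ell_n(\theta)-\ell_n(\theta^\circ)=\xi_n[h_\theta]-\tfrac12\mathcal I(h_\theta)+o_P(1)$$

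*uniformly over $\theta$ in that support with $\|h_\theta\|\le A$. Moreover, there is $c>0$ such that, with probability tending to one and uniformly over the support,*

$$\ell_n(\theta)-\ell_n(\theta^\circ)\le O_P(1)-c\|h_\theta\|^2.$$

*Proof.* Put $\varphi_\theta(w)=\sum_{l\le m}r^lc_l\,(w^\top\omega)^l$ and

$$\Lambda_n(\varphi)=\sum_iM_i\big\{Y_i^\top\varphi(\hat W_i)-G(\varphi(\hat W_i))\big\}.$$

The $\hat W_i$ are bounded with probability tending to one, and $\sum_iM_i=n$. Taylor's theorem then gives $\ell_n(\theta)=\Lambda_n(\varphi_\theta)+O(nr^{m+1})$ uniformly. It remains to expand the multinomial logit criterion $\Lambda_n$.

*The gradient.* Put $\hat T_i=\hat W_i^\top\omega^\circ$. For fixed $f\in\mathcal P$,

$$\frac{\nabla\Lambda_n(\varphi_{\theta^\circ})[f]}{\sqrt n}=\frac1{\sqrt n}\sum_iM_i\big\{e_i+P(rT_i)-P(r\hat T_i)\big\}^\top f(\hat W_i)+o_P(1).$$

Given the first-stage data and the weights, the $e_i$ are independent and centered. Also $n^{-1}\sum_iM_i^2=O_P(1)$. A conditional variance calculation shows that the terms in $e_i$ contribute $\xi_n[f]+o_P(1)$, and that $\xi_n[f]=O_P(1)$.

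By the uniform rate in Assumption 2.2, the remaining terms contribute

$$-\frac{r\omega_d^\circ}{\sqrt n}\sum_iM_i(\hat v_i-v_i)\,P'(rT_i)^\top f(W_i)+o_P(1).$$

Replace $rP'(rT_i)$ by its Taylor polynomial, with error $O(r^{m+1})$. The second condition in Assumption 2.2 then shows that this contribution is $O_P(r)+o_P(1)$. Since $\mathcal P$ is finite-dimensional, the normalized gradient is $\xi_n+o_P(1)$ in norm.

*The Hessian.* We have

$$-n^{-1}\nabla^2\Lambda_n(\varphi)[f,f]=n^{-1}\sum_iM_i\,f(\hat W_i)^\top\nabla^2G(\varphi(\hat W_i))\,f(\hat W_i).$$

Weighted sample moments of $\hat W_i$ converge in probability to the moments of $W$. Hence this expression equals $\mathcal I(f)+o_P(1)\|f\|^2$ uniformly over any shrinking neighborhood of the constant map $c_0^\circ$. It is at least $c\,\mathcal I(f)-o_P(1)\|f\|^2$ uniformly over bounded sets of $\varphi$.

*The increment.* By (A.4), $\mathcal I$ is positive definite on the subspace of maps whose coordinates are combinations of $(w^\top\omega^\circ)^l$, $l\le m$, and $w_2,\dots,w_d$. Every $h_\theta$ lies in this subspace. Since $|c_1|$ is bounded away from zero on the support of $\pi$,

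$$\big\|\sqrt n(\varphi_\theta-\varphi_{\theta^\circ})-h_\theta\big\|\le C\sqrt n\,r^2|\omega-\omega^\circ|\le C'r\|h_\theta\|.$$

A second-order Taylor expansion of $\Lambda_n$ now gives the first assertion. It also gives the bound $O_P(1)(1+\|h_\theta\|)-c\|h_\theta\|^2$, and completing the square gives the second. ∎
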